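# Enclosing all powers of a symmetric interval matrix is equivalent to Tarski's exponential function problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a given interval matrix encloses all powers of a given symmetric interval matrix. The end-points are rational and the dimension is part of the input. We prove that this problem is Turing equivalent to deciding the first-order theory of the real field with exponentiation. Hence it is decidable if and only if the weak Schanuel conjecture holds. The equivalence persists when intervals occur only on the diagonal, all realizations have norm at most 1/2, and the Bauer–Fike discs are disjoint. Deciding whether an entry of the powers of a symmetric interval matrix is bounded from below is equivalent to the same problem. In contrast, two-sided boundedness of an entry is decidable unconditionally, and the hull of a bounded entry can be computed to any accuracy. The main tool is a construction that simulates prescribed dependencies between eigenvalues and eigenvectors by independent interval entries.

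## 1. Introduction

The powers of an interval matrix describe a linear system whose coefficients are constant but known only approximately. Hartman, Hladík and Říha [8] proposed to enclose them by means of an interval spectral decomposition. One decomposition serves all exponents, and in their experiments it outperforms repeated squaring for high powers. This raises the question of whether bounds valid for *all* exponents can be verified exactly. The most favourable case is a symmetric interval matrix with separated eigenvalues, where there are no rotations, no Jordan blocks and no ill-conditioned eigenvector bases.

The known complexity results on interval powers concern a fixed exponent. Computing the cube is NP-hard for general [9] and for symmetric [8] interval matrices, and some special classes are tractable [7]. Every single power is nevertheless computable by Tarski's decision procedure for the real field [13].

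Questions about all exponents have been studied for linear recurrences and linear dynamical systems. For exact data, a recent preprint [16] decides positivity of recurrences with simple roots. Neumann [11] gave partial algorithms for inexact data, which halt on instances whose answer is stable under perturbation. Baier et al. [3] showed that parametric point-to-point reachability is decidable for one parameter, and reduced the order-five Skolem problem to the case of two parameters. The theory of the real exponential field has served in this area to obtain conditional algorithms; see, e.g., [2]. Its decidability is a problem of Tarski, which Macintyre and Wilkie [10] proved equivalent to a weak form of Schanuel's conjecture.

We show that for symmetric interval matrices this theory is both sufficient and necessary. Sufficiency is a short argument in the spirit of [2]. Necessity is the main result, and its difficulty is that the entries of an interval matrix vary independently. We begin with notation.

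### 1.1. Interval notation

An interval matrix is a set $\boldsymbol A=\{A:\underline A\le A\le\overline A\}$, with midpoint $A^c$ and radius $A^\Delta$. If both are symmetric, then $\boldsymbol A^S$ denotes the set of symmetric realizations. If moreover $A^\Delta$ is diagonal, then $\boldsymbol A^S=\boldsymbol A$. We write $[(\boldsymbol A^S)^k]$ for the interval hull of $\{A^k:A\in\boldsymbol A^S\}$.

All input data are rational. Unmarked norms are Euclidean or spectral, $\mathbf 1$ is the all-ones vector, and $e^X=(e^{X_1},\dots,e^{X_m})$. Two decision problems are *Turing equivalent* if each can be solved by an algorithm that calls the other as an oracle.

## 2. Enclosures of all powers of a symmetric interval matrix

We consider the following problems.

> **(E)** Given $\boldsymbol A^S$ and $\boldsymbol B$, decide whether $[(\boldsymbol A^S)^k]\subseteq\boldsymbol B$ for every $k\ge1$.
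>
> **(B)** Given $\boldsymbol A^S$ and $i,j$, decide whether $\{(A^k)_{ij}:A\in\boldsymbol A^S,\ k\ge1\}$ is bounded from below.
>
> **(T)** Given a first-order sentence, decide whether it is true in $\mathbb R_{\exp}=(\mathbb R,+,\cdot,<,0,1,\exp)$.

The method of [8] assumes that the Bauer–Fike discs are disjoint. For a symmetric midpoint with an orthonormal eigenbasis, this reads as follows.

> **Assumption.** The eigenvalues of $A^c$ are simple and differ pairwise by more than $2\|A^\Delta\|$.

**Theorem 1.** *Problems (E), (B) and (T) are Turing equivalent. This remains true if (E) and (B) are restricted to matrices that have diagonal radius and satisfy the Assumption. In (E) one may further require that $\|A\|\le1/2$ for all $A\in\boldsymbol A$, that $\boldsymbol B_{12}=[0,1]$, and that all other entries of $\boldsymbol B$ are $[-1,1]$.*

The proof is completed in Section 4.2.

### 2.1. The real exponential field

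Let $\mathcal E_n=\mathbb Z[x_1,\dots,x_n,e^{x_1},\dots,e^{x_n}]$. A zero of $f=(f_1,\dots,f_n)\in\mathcal E_n^n$ is *nonsingular* if the Jacobian of $f$ is invertible there. The *weak Schanuel conjecture* says that from $f\in\mathcal E_n^n$ and $g\in\mathcal E_n$ one can compute an integer $N\ge1$ such that every nonsingular real zero $\alpha$ of $f$ satisfies $g(\alpha)=0$ or $|g(\alpha)|>1/N$. We use the following known results.

**Theorem 2 (Wilkie [14]; Macintyre and Wilkie [10]; see also [15]).**

1. *$\mathbb R_{\exp}$ is o-minimal: every definable subset of $\mathbb R$ is a finite union of points and intervals. Consequently, every definable function on $[1,\infty)$ is eventually monotone [6].*
2. *If $g\in\mathcal E_n$ has a real zero, then some real zero of $g$ is a nonsingular zero of some $f\in\mathcal E_n^n$.*
3. *The theory of $\mathbb R_{\exp}$ is axiomatized by a recursive set of sentences together with the true existential sentences.*
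4. *Problem (T) is decidable if and only if the weak Schanuel conjecture holds. The latter follows from Schanuel's conjecture.*

We first reduce (T) to a single inequality.

> **(N)** Given a rational polynomial $P$, decide whether $P(X,e^X)\ge0$ for all real vectors $X$.

**Lemma 3.** *Problem (T) can be solved with an oracle for (N).*

*Proof.* It suffices to enumerate the true existential sentences. By Theorem 2(3) we can then enumerate all true sentences, and wait for the given sentence or its negation. After introducing variables for subterms and inequalities, an existential sentence says that some $g\in\mathcal E_n$ has a real zero.

We search for $f\in\mathcal E_n^n$, a rational vector $c$, a nonsingular rational matrix $J$ and rationals $\varrho,C>0$ such that

$$(x-c)^TJf(x)>0\quad\text{whenever }\|x-c\|=\varrho,\tag{1}$$

$$C\|f(x)\|^2-(\varrho^2-\|x-c\|^2)\,g(x)^2\ge0\quad\text{for all }x\in\mathbb R^n.\tag{2}$$

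Condition (1) is a strict inequality on a compact set, so interval arithmetic with subdivision confirms it whenever it is true. Condition (2) is an instance of (N). We run these tests for all candidates in parallel.

If (1) holds, then Brouwer's theorem gives a zero of $f$ in the open ball $\|x-c\|<\varrho$. By (2), it is a zero of $g$.

Conversely, suppose that $g$ has a zero, and take $f$ and a common zero $\alpha$ from Theorem 2(2). Choose $J$ with $\|J\,Df(\alpha)-I\|<1/2$. For small $\varrho$, condition (1) holds with $c=\alpha$. Moreover, on the ball $\|x-\alpha\|\le2\varrho$ we have $\|f(x)\|\ge c_1\|x-\alpha\|$ and $|g(x)|\le c_2\|x-\alpha\|$ for some $c_1,c_2>0$. Condition (1) persists for a rational $c$ close to $\alpha$. For large $C$, inequality (2) then holds on $\|x-c\|\le\varrho$, and outside this ball it is trivial. ∎

### 2.2. Deciding enclosures by the spectral decomposition

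**Proposition 4.** *Problems (E) and (B) can be solved with an oracle for (T).*

*Proof.* Fix $i,j$ and a parity $\pi\in\{0,1\}$. For real $t\ge1$ put

$$\ell(t)=\inf\Big\{\sum_{l:\lambda_l\ne0}Q_{il}Q_{jl}\operatorname{sgn}(\lambda_l)^\pi|\lambda_l|^t:\ Q^TQ=I,\ Q\operatorname{diag}(\lambda)Q^T\in\boldsymbol A\Big\}.$$

This function is definable in $\mathbb R_{\exp}$ by an explicit formula. For an integer $k$ of parity $\pi$, the value $\ell(k)$ is the left end-point of $[(\boldsymbol A^S)^k]_{ij}$.

By o-minimality, the truth value of $\ell(t)\ge\underline B_{ij}$ is constant on $[T,\infty)$ for some integer $T$. We find such a $T$ with the oracle and test the integers $k\le T+1$ of parity $\pi$. Right end-points are treated in the same way, which solves (E).

Since $\ell$ is eventually monotone, it is unbounded from below on the integers of parity $\pi$ exactly when $\ell(t)\to-\infty$. This is a first-order sentence, which solves (B). ∎

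## 3. Prescribing the spectral decomposition of an interval matrix

If a symmetric matrix $A$ has orthonormal eigenvectors $q_l$ and eigenvalues $\lambda_l$, then $p^TA^kp=\sum_l(p^Tq_l)^2\lambda_l^k$. We would like to prescribe the numbers $\lambda_l$ and $p^Tq_l$ as functions of common parameters. An interval matrix will also contain realizations that violate the prescription. The next theorem makes these realizations harmless for lower bounds.

**Theorem 5.** *Let $\sigma>0$ be rational. Let $\lambda_l,\omega_l\in\mathbb Q(\xi)$ be finitely many rational functions of a vector $\xi$, regular at $0$. Suppose that the numbers $\lambda_l(0)$ are distinct and larger than $\sigma$, and that $\omega_l(0)\in\{0,3/5\}$. Put*

$$f_k(\xi)=\sum_l\omega_l(\xi)^2\lambda_l(\xi)^k.$$

*One can compute rationals $K,r_0>0$, a family $A(h)=A_0+\operatorname{diag}(h,0)$ with $h\in\mathbb R^N$, and a rational vector $p$ whose first $N$ entries vanish, with the following properties.*

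1. *$A_0$ is rational and symmetric. Its eigenvalues are simple, positive and different from $\sigma$.*
2. *If $\|h\|_\infty\le r_0$ and $\xi$ consists of the first entries of $h$, then $p^TA(h)^kp\ge f_k(\xi)-K\sigma^k$ for all $k\ge1$.*
3. *There is a continuous map $h(\xi)$, defined near $0$ with $h(0)=0$, such that $p^TA(h(\xi))^kp\le f_k(\xi)+K\sigma^k$ for all $k\ge1$.*

The proof occupies the rest of this section. Fix a rational $R>\max(1,\max_l\lambda_l(0))$ and put

$$M=4R^2/\sigma.$$

We call an eigenvalue *low* if it lies in $(0,\sigma)$, *middle* if it lies in $(\sigma,R)$, and *high* if it exceeds $M$. The middle eigenvalues will produce $f_k$. Any violation of the prescription will give $p$ a component along a high eigenvector, and its contribution will pay for the violation.

### 3.1. Expressing dependencies by one equation

A *gate* is an equation

$$(a-b)+(c-b)=\frac2L(a-b)(c-b),\qquad L\in\{M,2M\},\tag{3}$$

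in which each of $a,b,c$ is a variable or the constant $0$, and no variable occurs twice. Its linearization at the origin is $a-2b+c=0$.

A *gate system* has input variables $\xi$, auxiliary variables $\zeta$, and as many gates as auxiliary variables. We require its Jacobian with respect to $\zeta$ to be invertible at the origin. It therefore has a unique local solution $\zeta(\xi)$ with $\zeta(0)=0$. We call the components of such solutions *constructible*.

The next lemma rests on the classical fact that addition and inversion generate multiplication. The same fact is used in [1] for geometric hardness proofs.

**Lemma 6.** *Let $F(\xi,\zeta)=0$ be a system of rational polynomial equations with $F(0,0)=0$ and $\partial F/\partial\zeta$ invertible at the origin. Then the components of its local solution are constructible, and a gate system for them can be computed.*

*Proof.* Constructible functions are closed under composition: use disjoint systems for the arguments and feed their outputs into the outer system. The resulting Jacobian is block triangular.

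They are also closed under taking implicit functions. Suppose that $F_1,\dots,F_j$ are constructible functions of $(\xi,\zeta_1,\dots,\zeta_j)$ and that $\partial F/\partial\zeta$ is invertible at $0$. Declare the $\zeta_i$ auxiliary and add the gates $(a,b,c)=(F_i,0,0)$, which read $F_i=0$. Eliminating the old auxiliary variables from the new Jacobian leaves $\partial F/\partial\zeta$, so the new Jacobian is invertible.

It remains to construct all polynomials without constant term. Equation (3) says $c=b+\psi_L(a-b)$, where

$$\psi_L(x)=\frac{-x}{1-2x/L},\qquad\text{that is,}\qquad\frac1{\psi_L(x)}=\frac2L-\frac1x.$$

Hence $\psi_L(\psi_L(x))=x$ and $\psi_{2M}(\psi_M(\psi_{2M}(x)))=-x$. Thus $0$ and the coordinate functions are constructible, and three gates with the same $b$ construct $2b-a$. From this we obtain $-a$, then $b/2$ as an implicit function, and then $a+b=2(b/2)-(-a)$. Repeated addition and implicit division by integers give all rational linear combinations.

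Finally, let $\kappa=2/M$. Since $1-\kappa\psi_M(x)=1/(1-\kappa x)$, the equation

$$\psi_M(a)+\psi_M(-a)=2\psi_M(\zeta)$$

defines the implicit function $\zeta=\kappa a^2$. Squares give products by polarization. ∎

### 3.2. Blocks with dependent entries

We use two kinds of blocks. Each has a distinguished coordinate, numbered $0$ and called the *root*, which carries no variable. Each block receives its own rational $\delta\in(0,\sigma)$, and $\gamma>0$ is a small rational fixed below.

**Term blocks.** Fix $l$, and let $\alpha=\omega_l(0)$ and $\beta=\sqrt{1-\alpha^2}\in\{1,4/5\}$. The rational vectors

$$w^0=(\alpha,\tfrac35\beta,\tfrac45\beta)^T,\qquad w'=(0,\tfrac45,-\tfrac35)^T,\qquad w''=(\beta,-\tfrac35\alpha,-\tfrac45\alpha)^T$$

are orthonormal. Define a symmetric matrix $B_0$ by

$$B_0w^0=\lambda_l(0)w^0,\qquad B_0w'=\delta w'+\gamma w'',\qquad B_0w''=\gamma w'+\delta w''.$$

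Its eigenvalues are $\lambda_l(0)$ and $\delta\pm\gamma$. The $l$-th term block is $B=B_0+\operatorname{diag}(0,a_l,b_l)$.

Consider the four equations

$$Bw=\lambda_l(\xi)w,\qquad\|w\|^2=1,\qquad\text{where }w=(\omega_l(\xi),w_1,w_2)^T,\tag{4}$$

in the unknowns $w_1,w_2,a_l,b_l$. At $\xi=0$ they are solved by $w=w^0$ and $a_l=b_l=0$.

The Jacobian is invertible at this solution. Indeed, let $(\dot w,\dot a_l,\dot b_l)$ lie in its kernel. Then $\dot w$ has zero root entry and is orthogonal to $w^0$, so $\dot w=\tau w'$. The root row of (4) gives $\gamma\beta\tau=0$, and the other two rows then give $\dot a_l=\dot b_l=0$. After clearing denominators and shifting $w$ by $w^0$, Lemma 6 shows that $a_l(\xi)$ and $b_l(\xi)$ are constructible.

For the term blocks, choose the $\delta$ distinct and $\gamma$ so small that all numbers $\delta\pm\gamma$ are distinct and low. Then take one gate system, with variables $z=(\xi,\zeta)$ and solution $z(\xi)$, that contains all $a_l,b_l$ as distinct auxiliary variables. By adding gates, we may assume that every input variable occurs in it.

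**Gate blocks.** For each gate (3) of this system take the $4\times4$ block

$$B=\delta I+\begin{pmatrix}0&\gamma g^T\\ \gamma g&\frac L3\mathbf 1\mathbf 1^T+\operatorname{diag}(a,b,c)\end{pmatrix},\qquad g=(1,-2,1)^T.$$

At the origin it is a matrix $B_0$ with eigenvalues $L+\delta$, $\delta$ and $\delta\pm\sqrt6\gamma$. We choose new values of $\delta$ and $\gamma$ for these blocks, so that all eigenvalues of all blocks at the origin are distinct, and $\delta$ and $\delta\pm\sqrt6\gamma$ are low. The term blocks are left unchanged.

**Lemma 7.** *Near the origin, the root entry of the unit high eigenvector of a gate block vanishes whenever (3) holds. Its differential at the origin is a nonzero multiple of $a-2b+c$.*

*Proof.* Put

$$w=\Big(\frac L{L-(a-b)},\ 1,\ \frac L{L-(c-b)}\Big)^T.$$

Equation (3) is equivalent to $w_1+w_3=2$. In that case $g^Tw=0$ and $\mathbf 1^Tw=3$, so $(0,w)$ is an eigenvector for the eigenvalue $L+b+\delta$.

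For a simple eigenvalue $\mu$ of a symmetric matrix $B_0$, the unit eigenvector $q$ has derivative

$$\dot q=(\mu I-B_0)^+\dot Bq,\tag{5}$$

where $^+$ denotes the pseudoinverse. Here $\mu=L+\delta$ and $q=(0,\mathbf 1)/\sqrt3$. The root row of the pseudoinverse is $(L,\gamma g^T)/(L^2-6\gamma^2)$. Hence the root entry of $\dot q$ is $\gamma(a-2b+c)/(\sqrt3(L^2-6\gamma^2))$. ∎

Form the direct sum of all term and gate blocks. Let $p$ have entry $1$ at each root and $0$ elsewhere. The same variable still occurs in several blocks, so this is not yet an interval matrix.

### 3.3. Removing the dependencies

The idea is that a vector without zero entries is an eigenvector of a diagonal matrix only if all diagonal entries are equal. Let $U_\nu$ be the Householder reflection of $\mathbb R^\nu$ along $(1,2,\dots,2)^T$. It is rational, symmetric and orthogonal, and its first row has no zero entry.

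**Tie blocks.** Fix a variable $z_s$, and let $i_1,\dots,i_\nu$ be the coordinates at which it occurs. They lie in different blocks. Let $r_j(\mu)$ be the entry of $(\mu I-B_0)^{-1}$ in the root row and column $i_j$, where $B_0$ is the block containing $i_j$, evaluated at the origin.

No $r_j$ vanishes identically. Indeed, the smallest $B_0$-invariant subspace containing the root vector contains $(0,g)$ for a gate block and $w'$ for a term block. These vectors are nonzero at every non-root coordinate.

The functions $r_1,\dots,r_\nu$ vanish at infinity and have disjoint sets of poles, so they are linearly independent. We can therefore find distinct rationals $\mu_1,\dots,\mu_\nu>M$, different from all eigenvalues used so far, such that

$$\det\big(r_j(\mu_i)\big)_{i,j=1}^\nu\ne0.\tag{6}$$

Append the block $U_\nu\operatorname{diag}(\mu_1,\dots,\mu_\nu)U_\nu$, and extend $p$ by zeros. Denote the first coordinate of this block by $i_0$, and add $z_s$ to the diagonal at $i_0$.

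Doing this for every variable gives a block diagonal matrix

$$S(z)=A_0+\sum_sz_s\Pi_s,$$

where the $\Pi_s$ are coordinate projectors with disjoint supports. The spectrum of $A_0$ is simple. Its middle eigenvalues are the numbers $\lambda_l(0)$, and all the others are low or high.

**Independent entries.** Place the columns of $U_{\nu+1}$ on the coordinates $i_0,\dots,i_\nu$, and call the resulting vectors $v_{s0},\dots,v_{s\nu}$. Each has a nonzero entry at $i_0$. With independent parameters $h_{sj}$, define

$$A(h)=A_0+\sum_sY_s,\qquad Y_s=\sum_jh_{sj}v_{sj}v_{sj}^T.$$

The vectors $v_{sj}$ and the remaining coordinate vectors form a rational orthonormal basis, and $p$ is orthogonal to every $v_{sj}$. In this basis, $A(h)$ and $p$ have the form required by Theorem 5. For the calculations we keep the old basis.

If $h_{sj}=z_s$ for all $s,j$, then $A(h)=S(z)$. Let $h(\xi)$ be the vector obtained in this way from $z(\xi)$. Conversely, let $\xi(h)$ consist of the entries $h_{s0}$ that belong to the input variables, and list these entries first. Then $\xi(h(\xi))=\xi$.

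Near $h=0$, the eigenvalues and suitably signed unit eigenvectors of $A(h)$ are analytic. Let $\Phi(h)$ be the vector of the numbers $p^Tq(h)$, where $q(h)$ runs over the high eigenvectors.

**Lemma 8.** *Near the origin, $\Phi(h(\xi))=0$ and $\|h-h(\xi(h))\|=O(\|\Phi(h)\|)$.*

*Proof.* The first claim follows from Lemma 7, because $p$ vanishes on the tie blocks.

Next we show that $D\Phi(0)$ is injective on the subspace $V=\{h:\xi(h)=0\}$. Let $h\in V$ with $D\Phi(0)h=0$. Take the eigenvector $q$ of the tie block of $z_s$ for the eigenvalue $\mu_i$. We have $q_{i_0}\ne0$, and $Y_{s'}q=0$ for $s'\ne s$. By (5), the corresponding entry of $D\Phi(0)h$ equals

$$p^T(\mu_iI-A_0)^+Y_sq=q_{i_0}\sum_{j=1}^\nu r_j(\mu_i)\,(Y_s)_{i_ji_0}.$$

By (6), $(Y_s)_{i_ji_0}=0$ for $j=1,\dots,\nu$. Thus the $i_0$-th coordinate vector is an eigenvector of $Y_s$. It is orthogonal to none of the $v_{sj}$, so $h_{s0},\dots,h_{s\nu}$ have a common value $z_s$.

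This holds for every $s$. Lemma 7 now shows that $z$ satisfies all the linearized gates. Its input part is zero and the Jacobian of the gate system is invertible, so $z=0$ and $h=0$.

For arbitrary small $h$, the difference $\Delta=h-h(\xi(h))$ lies in $V$. By continuity of $D\Phi$,

$$\Phi(h)=\Phi(h)-\Phi(h(\xi(h)))=D\Phi(0)\Delta+o(\|\Delta\|)\qquad(h\to0).$$

Injectivity on $V$ gives the estimate. ∎

*Proof of Theorem 5.* Property 1 holds by construction. Let $\hat\lambda_l(h)$ be the middle eigenvalues of $A(h)$, and let $\hat\omega_l(h)$ be the products of $p$ with their unit eigenvectors. By (4), at $h=h(\xi)$ we have $\hat\lambda_l=\lambda_l(\xi)$ and $\hat\omega_l^2=\omega_l(\xi)^2$. At this point the high eigenvalues contribute nothing to $p^TA(h)^kp$, and the low ones contribute at most $\|p\|^2\sigma^k$. This gives property 3 for any $K\ge\|p\|^2$.

Now write $\xi=\xi(h)$. By Lemma 8 and analyticity, there are rationals $r_0,C>0$ such that for $\|h\|_\infty\le r_0$,

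$$\sum_l\big(|\hat\lambda_l(h)-\lambda_l(\xi)|+|\hat\omega_l(h)^2-\omega_l(\xi)^2|\big)\le C\|\Phi(h)\|.$$

We may also require that on this box every eigenvalue stays simple and in its group, that $0<\lambda_l(\xi)<R$, and that $|\omega_l(\xi)|\le1$. For given $r_0$ and $C$, these requirements form a first-order sentence over the real field. Hence suitable values can be found by search [13].

Since $|\hat\lambda_l^k-\lambda_l^k|\le kR^{k-1}|\hat\lambda_l-\lambda_l|$, the middle eigenvalues contribute at least $f_k(\xi)-C\|\Phi(h)\|(2R)^k$. The contribution of the low eigenvalues is nonnegative. Therefore

$$p^TA(h)^kp\ \ge\ f_k(\xi)-C\|\Phi(h)\|(2R)^k+\|\Phi(h)\|^2M^k\ \ge\ f_k(\xi)-\frac{C^2}4\Big(\frac{4R^2}M\Big)^k.$$

As $4R^2/M=\sigma$, the choice $K=\max(C^2/4,\|p\|^2)$ gives property 2. ∎

## 4. Computing bounds on all powers

### 4.1. Encoding an exponential inequality

Separated eigenvalues can compete at every exponent if their weights are allowed to be small. For instance, the three terms of $t^24^k-2t+4^{-k}$ cancel at $t=4^{-k}$. We combine this effect with the limit $(1+X/k)^k\to e^X$.

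**Lemma 9.** *From an instance $P$ of (N) one can compute data $\sigma,\lambda_l,\omega_l$ as in Theorem 5 and a rational $\varepsilon>0$ with the following properties.*

1. *If $P(X,e^X)\ge0$ everywhere, then $f_k(\xi)\ge9/25$ for all $k\ge1$ and $\|\xi\|_\infty\le\varepsilon$.*
2. *Otherwise there are $\xi_k\to0$ such that $\sigma^{-k}(f_k(\xi_k)-9/25)\to-\infty$.*

*Proof.* Let $P$ involve $X_i,Y_i$ for $i<m$, put $H(X,Y)=1+X_m^2P$, and let $d\ge1$ bound the degree of $H$. In case 1 we have $H(X,e^X)\ge1$ everywhere. In case 2 the function $H(X,e^X)$ has a zero.

*Construction.* Let $\xi=(t,\eta,x_1,\dots,x_m,y_1,\dots,y_m)$. For $t\eta\ne0$ write

$$s=\eta^{2d+2},\qquad X=x/s^2,\qquad Y=y/s^2.$$

Define the following data for $l=1,\dots,m+2$.

| $l$ | $\mu_l$ | $Z_l$ | $n_l$ |
|---|---|---|---|
| $1$ | $1$ | $1$ | $4$ |
| $2$ | $1+s^4$ | $1+s^2$ | $3$ |
| $2+i$ | $1+x_i$ | $Y_i$ | $1$ |

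Put $W_l=(2^kt)^{-2l}\mu_l^{2k}$ and

$$\Sigma_k=\sum_{l=1}^{m+2}\frac{(W_l-Z_l)^2}{s^{2n_l}W_l}+\Gamma,\qquad\Gamma=\eta^2(\|X\|^2+\|Y\|^2)+4H(X,Y)^2-1.$$

Let $\vartheta=t^{m+3}s^{2d+4}$ and $\sigma=4^{-m-4}$. For $l=1,\dots,m+2$ set

$$\lambda_{\pm l}=(4^{-l}\mu_l^2)^{\pm1},\qquad\omega_l=\vartheta t^{-l}s^{-n_l},\qquad\omega_{-l}=\vartheta t^ls^{-n_l}Z_l.$$

Finally, set

$$\lambda_0=1,\qquad\omega_0=\tfrac35+\tfrac56G,\qquad G=\vartheta^2\Big(\Gamma-2\sum_{l=1}^{m+2}s^{-2n_l}Z_l\Big).$$

The functions $G$ and $\omega_{\pm l}$, $l\ge1$, are polynomials in $\xi$ that vanish at $0$. Also $\lambda_l(0)=4^{-l}$ for $|l|\le m+2$. Thus the hypotheses of Theorem 5 hold. Expanding $(W-Z)^2/W=W+Z^2/W-2Z$ gives

$$f_k(\xi)=\tfrac9{25}+\vartheta^2\Sigma_k+\tfrac{25}{36}G^2.\tag{7}$$

*Case 1.* By (7) and continuity, it suffices to prove $\Sigma_k\ge0$ for small $\xi$ with $t\eta\ne0$. Let $\|\xi\|_\infty\le1/2$, put $q=1/|\eta|$, and suppose that $\Sigma_k<0$. Each nonnegative summand of $\Sigma_k$ is then less than $1$, so

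$$|X_i|,|Y_i|\le q,\qquad|H(X,Y)|\le\tfrac12,\qquad|W_l-Z_l|\le s^{n_l}\sqrt{W_l}.$$

The last inequality and $\sqrt{W_l}\le(W_l+1)/2$ imply $W_l\le2|Z_l|+1$. Below, the implied constants and the threshold on $q$ are computable from $H$ and do not depend on $k$ or $\xi$. We obtain

$$W_1=1+O(s^4),\qquad W_2=1+s^2+O(s^3),\qquad W_{2+i}=Y_i+O(sq).$$

Note that $W_l=W_1^l\mu_l^{2k}$. Taking logarithms for $l=2$ gives $2k\log(1+s^4)=s^2+O(s^3)$, whence $2ks^2=1+O(s)$. For $l=2+i$ it follows that

$$\log W_{2+i}=2k\log(1+s^2X_i)+O(s^4)=X_i+O(sq).$$

Since $W_{2+i}=O(q)$, we get $e^{X_i}=Y_i+O(sq^2)$. As $s=q^{-2d-2}$,

$$H(X,e^X)=H(X,Y)+O(sq^{d+1})\le\tfrac12+O(q^{-d-1}).$$

This contradicts $H(X,e^X)\ge1$ once $|\eta|$ is below a computable $\varepsilon$.

*Case 2.* Fix $X$ with $H(X,e^X)=0$. Define $\xi_k$ by

$$t=2^{-k},\qquad s^2=1/(2k),\quad\eta>0,\qquad x=s^2X,\qquad y=s^2e^X.$$

Then $\xi_k\to0$, and

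$$W_1=1,\qquad W_2=1+s^2+O(s^4),\qquad W_{2+i}=e^{X_i}+O(s^2).$$

Hence $\Sigma_k\to-1$. Moreover, $\sigma^{-k}\vartheta^2=4^k(2k)^{-2d-4}\to\infty$. The polynomial $G$ is divisible by $t^{2m+6}$, so $\sigma^{-k}G^2\to0$. The claim follows from (7). ∎

### 4.2. Powers of symmetric interval matrices

**Proposition 10.** *From an instance $P$ of (N) one can compute rationals $\sigma,r_1>0$, a rational symmetric matrix $A^c$ and a diagonal 0/1 matrix $E$ with the following properties. For every $r\in(0,r_1]$, the matrix $\boldsymbol A=[A^c-rE,A^c+rE]$ satisfies the Assumption, and:*

1. *If $P(X,e^X)\ge0$ everywhere, then $(A^k)_{12}\ge0$ for all $A\in\boldsymbol A$ and $k\ge1$.*
2. *Otherwise $\sigma^{-k}\min_{A\in\boldsymbol A}(A^k)_{12}\to-\infty$ along the even exponents.*

*Proof.* Apply Theorem 5 to the data of Lemma 9, and put

$$\tilde A(h)=A(h)\oplus\operatorname{diag}(\sigma,-1,0,-\tfrac12,-\tfrac13),$$

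$$u=(p,\,1,\,\tfrac35,\,1,\,a,\,0),\qquad v=(p,\,K,\,-\tfrac35,\,b,\,0,\,c).$$

Choose $b$ so that $u^Tv=0$. Then choose rational $a,c$ so that $\|u\|$ and $\|v\|$ are rational. This is possible by the identity $w+(\frac{w-1}2)^2=(\frac{w+1}2)^2$. For $k\ge1$,

$$u^T\tilde A(h)^kv=p^TA(h)^kp+K\sigma^k-\tfrac9{25}(-1)^k.\tag{8}$$

The spectrum of $\tilde A(0)$ is simple. Choose $r_1\le\min(r_0,\varepsilon)$ smaller than half of its smallest gap, and let $\|h\|_\infty\le r\le r_1$.

In case 1, the expression (8) is at least $f_k(\xi)-9/25\ge0$. In case 2, the vector $h(\xi_k)$ lies in the box for all large $k$. For even $k$, the value of (8) there is at most $f_k(\xi_k)-9/25+2K\sigma^k$. Divided by $\sigma^k$, this tends to $-\infty$.

The vectors $u/\|u\|$ and $v/\|v\|$ are rational and orthonormal, and they vanish on the interval coordinates. At most two rational Householder reflections, which fix those coordinates, map them to coordinate vectors. After this change of basis and a permutation, (8) is $\|u\|\|v\|$ times the $(1,2)$ entry of the $k$-th power. The intervals remain on the diagonal. ∎

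*Proof of Theorem 1.* Proposition 4 reduces (E) and (B) to (T), and Lemma 3 reduces (T) to (N). It remains to reduce (N) to the restricted forms of (E) and (B).

Take $\boldsymbol A$ from Proposition 10 with $r=r_1$. Positive scaling preserves the Assumption and the signs of the entries of all powers. For (E), scale $\boldsymbol A$ so that all realizations have norm at most $1/2$. The matrix $\boldsymbol B$ of Theorem 1 then encloses all powers exactly when $P(X,e^X)\ge0$ everywhere. For (B), use $\sigma^{-1}\boldsymbol A$. Its $(1,2)$ entry is bounded from below over all powers exactly in the same case. ∎

**Corollary 11.** *The following statements are equivalent, and all of them follow from Schanuel's conjecture.*

1. *Problem (E) is decidable.*
2. *Problem (B) is decidable.*
3. *From $\boldsymbol A^S$ and $\boldsymbol B$ one can compute $k_0$ such that $\boldsymbol B$ encloses all powers whenever it encloses the first $k_0$ powers.*
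4. *The weak Schanuel conjecture holds.*

*Proof.* Theorems 1 and 2(4) give the equivalence of statements 1, 2 and 4. Each single exponent can be tested by [13], so 3 implies 1. If 1 holds, let $k_0$ be the first violating exponent when there is one, and let $k_0=1$ otherwise. ∎

### 4.3. Approximate enclosures

Two-sided bounds can be approximated without any conjecture, and without symmetry. We combine the scalar form of the Kreiss matrix theorem with tensor powers. Blondel and Nesterov [4] used tensor powers in a similar way for the joint spectral radius.

**Theorem 12.** *Let $\mathcal A$ be $\boldsymbol A$ or $\boldsymbol A^S$. It is decidable whether $\{(A^k)_{ij}:A\in\mathcal A,\ k\ge1\}$ is bounded. If it is, then its infimum and supremum can be computed to any prescribed accuracy.*

*Proof.* Let $(v_k)_{k\ge0}$ satisfy a linear recurrence of order $N$. Then $F(z)=\sum_kv_kz^{-k-1}$ is a rational function of degree at most $N$. Put $\mathcal K(v)=\sup_{|z|>1}(|z|-1)|F(z)|$, which may be infinite. We have

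$$\mathcal K(v)\le\sup_k|v_k|\le eN\,\mathcal K(v).\tag{9}$$

The left inequality follows by summing the series. For the right one, assume $\mathcal K(v)<\infty$ and integrate over the circle $|z|=1+1/(k+1)$:

$$v_k=-\frac1{2\pi\mathrm i(k+1)}\oint z^{k+1}F'(z)\,dz.$$

On this circle, $|z|^{k+1}\le e$ and $|F|\le(k+1)\mathcal K(v)$. Spijker's inequality [12], $\oint|F'|\,|dz|\le2\pi N\max|F|$, now gives (9).

Let $A$ have size $n$, and take $v_k=(c+(A^{k+1})_{ij})^m$ with $c$ rational. This sequence lies in the span of the degree-$m$ monomials in $1,(A^{k+1})_{1j},\dots,(A^{k+1})_{nj}$. The span is invariant under shifts of $k$, so we may take $N\le\binom{n+m}m\le(m+1)^n$.

The function $F$ is obtained from the resolvent of $(A\oplus1)^{\otimes m}$, so it is an explicit rational function of $z$ and $A$. Omitting the finitely many eigenvalues of this tensor power does not change the supremum over $z$. Hence $\mathcal K_m=\sup_{A\in\mathcal A}\mathcal K(v)$ is definable in the real field. It is infinite or algebraic, and it can be computed by [13].

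By (9), the case $m=1$, $c=0$ decides boundedness and, in the bounded case, gives a bound on $|(A^k)_{ij}|$. Take $c$ larger than this bound. Then

$$\mathcal K_m^{1/m}\le c+\sup_{A,k}(A^k)_{ij}\le\big(e(m+1)^n\big)^{1/m}\,\mathcal K_m^{1/m},$$

and the factor on the right tends to $1$. For the infimum, use $c-(A^{k+1})_{ij}$ instead. ∎

### 4.4. Discussion of the results

For a single rational symmetric matrix, (E) is elementary. Along each parity, every entry is a combination of powers of positive algebraic numbers, and one term eventually dominates. The Assumption keeps the eigenvalues apart throughout an interval matrix, but it does not keep the leading coefficients away from zero. In Proposition 10, the critical realization changes with the exponent. Shrinking the intervals around the same midpoint does not help, since the proposition holds for every sufficiently small radius.

Theorem 12 locates the difficulty in (E). A violated bound is found by testing exponents one at a time. A bound that holds with a positive uniform margin is confirmed by approximation. Only bounds that touch the closed hull of all powers remain. In (B) there is no such margin, because the hard instances are either nonnegative or unbounded from below.

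These results concern powers of one fixed realization. If the matrix may change at every step, the problem is different: boundedness of all products of two given matrices is undecidable [5].

## 5. Conclusions

Exact verification of a common enclosure for all powers of a symmetric interval matrix is equivalent to Tarski's exponential function problem. This is so even with diagonal uncertainty, contractive realizations and separated eigenvalues. A complete method for this class would prove the weak Schanuel conjecture, and that conjecture would in turn yield a complete method. Whenever the powers are bounded, their hull can be approximated unconditionally.

Our reduction lets the dimension grow and keeps the off-diagonal entries exact. It therefore leaves two cases unsettled: symmetric interval matrices of a fixed size, and those in which every entry has positive radius. In either case an unconditional algorithm may still be within reach.
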